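\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\newcommand{\IV}{\mathit{IV}}
\newcommand{\IQ}{\mathit{IQ}}
\newcommand{\RV}{\mathit{RV}}
\newcommand{\hIV}{\widehat{\IV}_h}
\newcommand{\hIQ}{\widehat{\IQ}_h}
\newcommand{\tIV}{\widetilde{\IV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}

\title{Threshold estimation of integrated variance under a necessary and sufficient condition on the jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the integrated variance of a Brownian semimartingale with L\'evy jumps can be estimated with a centered central limit theorem at rate $\sqrt n$. The volatility has paths in $L^p$, $4<p\le\infty$, and the L\'evy measure is dominated by an arbitrary L\'evy measure $\nu$. We give an explicit condition on $(p,\nu)$ under which a threshold estimator, computed without knowledge of $\nu$, satisfies a feasible central limit theorem. When the condition fails, no estimator satisfies one. For jumps of index $\alpha$ and finite $p$, the condition is $\alpha\le(p-4)/(p-3)$, and we find the optimal rate beyond this value. For bounded volatility, it is $\int_{|y|\le x}y^2\nu(dy)=o(x/\sqrt{\log(1/x)})$, so finite variation of the jumps is neither necessary nor sufficient.
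\end{abstract}

\section{Introduction}

Separating the Brownian part of a price process from its jumps is a basic step in the analysis of high-frequency data. The threshold estimator of Mancini \cite{M09} does this by discarding large increments. Cont and Mancini \cite[Theorem 3.5]{CM} proved a dichotomy for this estimator, assuming c\`adl\`ag coefficients and L\'evy jumps whose truncated second moment is of exact order $x^{2-\alpha}$. Its studentized error is asymptotically normal if $\alpha<1$ and diverges if $\alpha\ge1$.

The central limit theorem is also known for It\^o semimartingales with locally bounded characteristics and jump activity below one \cite{J08,JP,JR}. It has been proved for data-driven thresholds when the jumps are stable-like with index below one \cite{BFHb}. For more active jumps, the error of the threshold estimator is described in \cite{M11}. Its bias can be removed if the small jumps are close to stable and the volatility is regular \cite{JT,BFHa}. Lower bounds valid for all estimators are given in \cite{JR,Liu}. They concern uniform rates with bounded volatility, and exclude the rate $\sqrt n$ only for activity above one.

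This paper replaces the dichotomy of \cite{CM} by a necessary and sufficient condition. The condition applies to every L\'evy measure, allows unbounded volatility without path regularity, and is necessary for all estimators. It shows that volatility spikes can rule out the rate $\sqrt n$ at any positive jump index. It also locates the boundary for bounded volatility, which lies inside the case $\alpha=1$.

Section 2 introduces the model. Section 3 defines the thresholds and states the results, and Section 4 draws consequences for the tests of \cite{CM}. The proofs are in the Appendix.

\section{Definitions and notation}

On a filtered probability space, let
\begin{equation}\label{model}
X_t=x_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s+L_t,\qquad t\in[0,T].
\end{equation}
Here $W$ is a Brownian motion and $L$ is a pure-jump L\'evy process, both relative to the filtration. The jumps of $L$ of size at most one are compensated. We observe $X$ at the times $t_i=ih$, $0\le i\le n$, where $h=T/n$. We put $\Delta_iX=X_{t_i}-X_{t_{i-1}}$, $\IV=\int_0^T\sigma_s^2ds$ and $\IQ=\int_0^T\sigma_s^4ds$. Fix $p\in\,]4,\infty]$.

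\medskip\noindent\textbf{Assumption A2($p$).} The processes $a$ and $\sigma$ are progressively measurable. Almost surely, $a\in L^{4/3}[0,T]$, $\sigma\in L^p[0,T]$ and $\IV>0$.
\medskip

C\`adl\`ag coefficients with $\IV>0$ satisfy A2($\infty$). Given a L\'evy measure $\nu$, let $\cM_p(\nu)$ be the class of processes \eqref{model} which satisfy A2($p$) and whose L\'evy measure is at most $\nu$. Thus $\nu$ bounds the jump activity without specifying the law of the jumps. An \emph{estimator} is any sequence $\tIV_h$ of measurable functions of the observations. It may depend on $p$ and $\nu$.

Write $\eta^2(x)=\int_{|y|\le x}y^2\nu(dy)$ and $\bar\nu(x)=\nu(\{|y|>x\})$. Assumption A1 of \cite{CM} is that $\eta^2(x)\asymp x^{2-\alpha}$ as $x\to0$. We impose it only where stated. Define
\[
\alpha_p=\frac{p-4}{p-3},\quad \psi_p(x)=x^{2-\alpha_p}\quad(p<\infty),\qquad
\psi_\infty(x)=\frac{x}{\sqrt{\log(1/x)}},\qquad
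\lambda_p(\nu)=\limsup_{x\to0}\frac{\eta^2(x)}{\psi_p(x)}.
\]

\noindent\textbf{Assumption A3($p$).} If $p<\infty$, then $\lambda_p(\nu)<\infty$. If $p=\infty$, then $\lambda_\infty(\nu)=0$.
\medskip

Let $G(x)=\int(y^2\wedge x^2)\nu(dy)$. For fixed small $u$ and $x<u$,
\[
G(x)\le\eta^2(x)+\sum_{j\ge0:\,2^jx\le u}4^{-j}\eta^2(2^{j+1}x)+x^2\bar\nu(u).
\]
Near zero, $\psi_p(2x)\le c\,\psi_p(x)$ for some $c<4$. Hence A3($p$) implies
\begin{equation}\label{G}
G(x)=O(\psi_p(x))\quad\text{if }p<\infty,\qquad G(x)=o(\psi_\infty(x))\quad\text{if }p=\infty.
\end{equation}
In the same way, A1 with $\alpha>0$ implies $G(x)=O(x^{2-\alpha})$.

\section{Central limit theorem for the threshold estimator and its converse}

For a threshold $r\ge0$, possibly random, set
\[
\hIV(r)=\sum_{i=1}^n(\Delta_iX)^2I_{\{(\Delta_iX)^2\le r\}},\qquad
\hIQ(r)=\frac1{3h}\sum_{i=1}^n(\Delta_iX)^4I_{\{(\Delta_iX)^2\le r\}}.
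\]
The property of interest is that, as $h\to0$,
\begin{equation}\label{clt}
\hIQ(r_h)\xrightarrow{P}\IQ\qquad\text{and}\qquad
\frac{\hIV(r_h)-\IV}{\sqrt{2h\,\hIQ(r_h)}}\xrightarrow{st}\mathcal N(0,1).
\end{equation}
The second convergence is stable in law, with a limit independent of the original space. In particular, $(\hIV(r_h)-\IV)/\sqrt h$ then has a symmetric limit law.

We use a threshold $\hat r_h$ that depends only on $p$ and the data. For $p=\infty$, let $\ell=\lceil\log n\rceil$ and
\[
\hat\Sigma_h=\max_{1\le j\le\ell}\ \frac{\ell}{T}\sum_{i:\ j-1<\ell t_i/T\le j}(\Delta_iX)^2I_{\{(\Delta_iX)^2\le\sqrt h\}},
\qquad \hat r_h=4\hat\Sigma_h\,h\log n.
\]
Random thresholds of this order were studied in \cite{FM,BFHb}. For $p<\infty$, let
\[
\eps_h=h^{\frac{p-3}{2(p-2)}},\qquad F_h(u)=u^{\alpha_p}\,\#\{i:|\Delta_iX|>u\},\qquad \hat K_h=\sup_{\eps_h\le u\le1}F_h(u),
\]
\[
\hat\eps_h=\inf\bigl\{e\in\,]0,\eps_h]:\ F_h(u)\le1+2p\hat K_h\text{ for all }u\in[e,\eps_h]\bigr\},\qquad \hat r_h=\hat\eps_h^{\,2}.
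\]
This rule, in the spirit of Lepski's method \cite{Lep}, lowers the threshold until there are too many exceedances for jumps to explain.

For finite $p$, the central limit theorem needs only a pathwise condition on the jumps.

\begin{proposition}\label{path}
Assume \textup{A2($p$)} with $p<\infty$. In \eqref{model}, replace $L$ by any process $J_t=\sum_{s\le t}\Delta J_s$ such that, with $N(u)=\#\{s\le T:|\Delta J_s|>u\}$,
\[
K^*:=\sup_{0<u\le1}u^{\alpha_p}N(u)<\infty\quad\text{a.s.}
\]
Then \eqref{clt} holds with $r_h=\hat r_h$. If $u^{\alpha_p}N(u)\to0$ a.s.\ as $u\to0$, it also holds with $r_h=c\,\eps_h^2$ for every $c>0$.
\end{proposition}

The main result is the following.

\begin{theorem}\label{main}
Let $4<p\le\infty$ and let $\nu$ be any L\'evy measure.
\begin{enumerate}
\item[(a)] If \textup{A3($p$)} holds, then \eqref{clt} holds with $r_h=\hat r_h$ for every $X\in\cM_p(\nu)$.
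\item[(b)] If \textup{A3($p$)} fails, then for every estimator there is an $X\in\cM_p(\nu)$ such that $(\tIV_h-\IV)/\sqrt h$ does not converge in law to any symmetric distribution. If $\lambda_p(\nu)=\infty$, then $X$ can be chosen so that this sequence is not tight.
\end{enumerate}
In \textup{(b)}, $X$ can be taken with $a=0$, $\sigma^2\ge2$ and a L\'evy measure between $\nu/2$ and $\nu$. If $p=\infty$, the paths of $\sigma$ can also be taken H\"older continuous of any prescribed order $H<1/2$.
\end{theorem}

Under A1, the condition in (a) reads $\alpha\le\alpha_p$ for $p<\infty$, and $\alpha<1$ for $p=\infty$. Outside these ranges no estimator is $\sqrt n$-consistent throughout $\cM_p(\nu)$. For finite $p$, we can also identify the best rate.

\begin{theorem}\label{rate}
Let $p<\infty$ and assume \textup{A1} with $\alpha_p<\alpha<2$. Put
\[
\gamma=\frac{(p-2)(2-\alpha)}{2(p-\alpha)}<\frac12,\qquad r_h=h^{(p-2)/(p-\alpha)}.
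\]
Then $\hIV(r_h)-\IV=O_P(h^\gamma)$ for every $X\in\cM_p(\nu)$. For every estimator and every positive sequence $\rho_h=o(h^\gamma)$, there is an $X\in\cM_p(\nu)$ for which $(\tIV_h-\IV)/\rho_h$ is not tight.
\end{theorem}

\begin{remark}
Let $1/2<\beta<1$ and $p=2+1/(1-\beta)$, so that $\eps_h^2=h^\beta$ and $\alpha_p=2-1/\beta$. Proposition \ref{path} gives \eqref{clt} for $r_h=ch^\beta$ whenever $\sigma\in L^p$ and $\sum_s|\Delta J_s|^{2-1/\beta}<\infty$. This contains the known result for It\^o semimartingales (see \cite[Section 2]{JR}), and \cite[Theorem 3.5(a)]{CM} for $\beta>1/(2-\alpha)$. The latter theorem is printed with $\beta>1/(2-\alpha/2)$, but its proof uses $r_h^{1-\alpha/2}=o(\sqrt h)$, which is the smaller range.
\end{remark}

\begin{remark}
Part (b) of \cite[Theorem 3.5]{CM} says that one estimator fails for each process with $\alpha\ge1$. Theorem \ref{main}(b) says that each estimator fails for some process. In contrast with the minimax bounds of \cite{JR,Liu}, this process does not change with $n$.

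The proof exchanges small jumps for Brownian variance, as Jacod and Rei{\ss} \cite{JR} do for L\'evy processes. Liu \cite{Liu} strengthened their bound by letting the jump compensator react to the price within a sampling interval. Here the jumps remain L\'evy and it is the volatility that reacts.
\end{remark}

\section{Consequences for statistical tests}

\subsection{Test for a continuous martingale component}

Suppose that A3($p$) holds and that $X$ meets the requirements of $\cM_p(\nu)$, except possibly $\IV>0$. Following \cite{CM}, add $\varsigma W'$ to $X$, where $\varsigma>0$ and $W'$ is an independent simulated Brownian motion. The sum belongs to $\cM_p(\nu)$ and has integrated variance $\IV+\varsigma^2T$. Compute
\[
U_h=\frac{\hIV(\hat r_h)-\varsigma^2T}{\sqrt{2h\,\hIQ(\hat r_h)}}
\]
from the modified data. By Theorem \ref{main}(a), $U_h$ converges stably to $\mathcal N(0,1)$ on $\{\IV=0\}$, and in probability to $+\infty$ on $\{\IV>0\}$. The test therefore has the correct asymptotic level and is consistent under these weaker assumptions.

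\subsection{The role of finite variation}

The second test in \cite{CM} is motivated by the link between asymptotic normality and finite variation of the jumps. For bounded volatility, neither property implies the other.

\begin{example}[Infinite variation with a central limit theorem]
Let $\nu$ have density $1/(x^2\log(1/|x|))$ on $0<|x|<1/2$. Then $\int|x|\nu(dx)=\infty$. However, $\eta^2(x)\le2x/\log(1/x)$, so $\lambda_\infty(\nu)=0$ and \eqref{clt} holds throughout $\cM_\infty(\nu)$.
\end{example}

\begin{example}[Finite variation without a $\sqrt n$-consistent estimator]
Let $\nu$ put mass $k^{-2}/x_k$ at $x_k=\exp(-k^6)$, $k\ge1$. Then $\int|x|\nu(dx)<\infty$, but $\eta^2(x_k)/\psi_\infty(x_k)\ge k$. No estimator is $\sqrt n$-consistent throughout $\cM_\infty(\nu)$, even if $\sigma$ is known to be $H$-H\"older for a given $H<1/2$. Roughness matters here: if $\sigma$ is a non-vanishing It\^o semimartingale, bipower variation attains the rate $\sqrt n$ for such jumps \cite{V}.
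\end{example}

\appendix
\section*{Appendix: Technical results and proofs}
\setcounter{section}{1}\setcounter{theorem}{0}

Constants $C$ may change from line to line, and $\|\cdot\|_q$ is the $\ell^q$ norm on $\mathbb R^n$. We write $z_i=\Delta_iX=A_i+m_i+y_i$, where the three terms are the increments of the drift, the Brownian integral and the jump part. Let $I_i=[t_{i-1},t_i]$, $\RV=\sum_i(A_i+m_i)^2$ and $\Sigma^*=\operatorname{ess\,sup}_t\sigma_t^2$.

We use two results for processes without jumps.
\begin{itemize}
\item If $\int_0^T(a_s^2+\sigma_s^4)ds<\infty$ a.s., then $(\RV-\IV)/\sqrt h$ converges stably to $\sqrt{2\IQ}\,Z$, with $Z$ an independent standard normal variable \cite[Theorem 5.4.2]{JP}.
\item If $\sigma$ is c\`adl\`ag and adapted, then $\sum_im_i^4/(3h)\to\IQ$ in probability \cite[Theorem 3.4.1]{JP}.
\end{itemize}

\begin{lemma}\label{cont}
Assume \textup{A2($p$)}.
\begin{enumerate}
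\item[(i)] Both limits above hold, and $\sum_i(\int_{I_i}|a_s|ds)^2=o(\sqrt h)$ a.s.
\item[(ii)] If $p<\infty$, then $\|m\|_p=O_P(h^{1/2-1/p})$. If also $u_h/\sqrt h\to\infty$, then
$\sum_im_i^2I_{\{|m_i|>u_h\}}=o_P(u_h^{2-p}h^{p/2-1})$.
\item[(iii)] For constants $q>0$ and $c>2$, $P(\Sigma^*\le q,\ \max_im_i^2>cqh\log n)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=4$, or $q=p<\infty$. By localization, assume $E\int_0^T|\sigma|^q<\infty$. The Burkholder--Davis--Gundy and H\"older inequalities give
\begin{equation}\label{bdg}
E\|m\|_q^q\le Ch^{q/2-1}E\int_0^T|\sigma_s|^qds.
\end{equation}
Write $\sigma=\sigma'+\sigma''$, with $\sigma'$ bounded, continuous and adapted, and $E\int_0^T|\sigma''|^q$ arbitrarily small. Split $m=m'+m''$ accordingly.

The limit of $\sum_im_i^4/(3h)$ follows from that for $m'$, from \eqref{bdg} for $m''$, and from Minkowski's inequality. Part (ii) follows from \eqref{bdg}, the bound $E|m_i'|^{p+1}=O(h^{(p+1)/2})$ and
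\[
u^{p-2}m_i^2I_{\{|m_i|>u\}}\le2^p|m_i''|^p+2^{p+1}|m_i'|^{p+1}/u.
\]

By H\"older's inequality, $\sum_i(\int_{I_i}|a|)^2\le\sqrt h\sum_i(\int_{I_i}|a|^{4/3})^{3/2}$. This is $o(\sqrt h)$ because $\max_i\int_{I_i}|a|^{4/3}\to0$. Replacing $a$ by $aI_{\{|a|\le K\}}$ changes $\RV$ by at most
\[
2h^{1/4}\|m\|_4\,\|aI_{\{|a|>K\}}\|_{L^{4/3}}+3\sum_i\Bigl(\int_{I_i}|a|\Bigr)^2.
\]
Since $\|m\|_4=O_P(h^{1/4})$, letting $h\to0$ and then $K\to\infty$ gives the limit theorem for $\RV$.

Finally, the exponential martingale inequality bounds the probability in (iii) by $2n^{1-c/2}$.
\end{proof}

\begin{lemma}\label{det}
For $e>0$, put
\[
R(e)=\sum_i\bigl(A_i^2+y_i^2\wedge e^2+m_i^2I_{\{|m_i|>0.9e\}}\bigr),\qquad
\Gamma(e)=\sum_im_iy_iI_{\{|y_i|\le e/20\}}.
\]
Then, with an absolute constant $C$,
\[
|\hIV(e^2)-\RV-2\Gamma(e)|+\sum_i\bigl(z_iI_{\{|z_i|\le e\}}-m_i\bigr)^2\le CR(e).
\]
\end{lemma}

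\begin{proof}
Let $w_i$ be the $i$th summand of $R(e)$. If $|A_i|\vee|y_i|\le e/20$ and $|m_i|\le0.9e$, then $|z_i|\le e$. The two contributions of $i$ are then $2A_iy_i+y_i^2$ and $(A_i+y_i)^2$, each at most $2w_i$ in absolute value. Otherwise $e^2\le400w_i$ and $m_i^2\le e^2+w_i$. Both contributions are then bounded by $C(e^2+A_i^2+m_i^2)\le Cw_i$.
\end{proof}

Call a threshold $r_h$ \emph{adequate} if
\[
|\hIV(r_h)-\RV|+\sum_i\bigl(z_iI_{\{z_i^2\le r_h\}}-m_i\bigr)^2=o_P(\sqrt h).
\]
Since $\|\cdot\|_4\le\|\cdot\|_2$, this gives $(3h\hIQ(r_h))^{1/4}-\|m\|_4=o_P(h^{1/4})$. By Lemma \ref{cont}(i), every adequate threshold satisfies \eqref{clt}.

\begin{proof}[Proof of Proposition \ref{path}]
Write $\alpha=\alpha_p$, $\eps=\eps_h$ and $p'=p/(p-1)$. Then
\begin{equation}\label{id}
\eps^{2-\alpha}=\sqrt h,\qquad \eps^{p-\alpha}=h^{p/2-1},\qquad (1-\alpha)^{-1}=p-3.
\end{equation}
By subadditivity, for $u\le1$,
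\begin{equation}\label{sub}
\sum_i|y_i|\wedge u\le\sum_s|\Delta J_s|\wedge u=\int_0^uN(x)dx=:\omega(u)u^{1-\alpha},\qquad \omega(u)\le(p-3)K^*.
\end{equation}
Fix $\theta>0$. Lemma \ref{cont}, \eqref{id}, \eqref{sub} and H\"older's inequality give
\begin{equation}\label{RG}
\begin{split}
R(\theta\eps)&\le\omega(\theta\eps)\,\theta^{2-\alpha}\sqrt h+o_P(\sqrt h),\\
|\Gamma(\theta\eps)|&\le\|m\|_p\bigl(\omega(\theta\eps)(\theta\eps)^{p'-\alpha}\bigr)^{1/p'}
=\Xi_h\,\omega(\theta\eps)^{1/p'}\theta^{1-\alpha/p'}\sqrt h,
\end{split}
\end{equation}
where $\Xi_h=h^{1/p-1/2}\|m\|_p$ is tight. If $u^\alpha N(u)\to0$, then $\omega(\theta\eps)\to0$, and $\theta^2\eps^2$ is adequate by Lemma \ref{det}. This proves the second assertion.

Now let $\theta\le1$ and $\theta\eps\le u\le1$. If $|z_i|>u$, then $|y_i|>u/2$, $|A_i|>u/4$ or $|m_i|>u/4$. Hence, by \eqref{sub},
\[
F_h(u)\le2(p-3)K^*+16(\theta\eps)^{\alpha-2}\sum_i\bigl(A_i^2+m_i^2I_{\{|m_i|>\theta\eps/4\}}\bigr)=2(p-3)K^*+o_P(1),
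\]
uniformly in $u$. In particular, $\hat K_h$ is tight. Since $X$ is c\`adl\`ag, $\liminf_hF_h(u)\ge u^\alpha N(u)$ for each fixed $u$, so $\liminf_h\hat K_h\ge K^*$. It follows that $P(\hat\eps_h\le\theta\eps)\to1$.

By the definition of $\hat\eps_h$ and the right-continuity of $F_h$, we have $\#\{i:|z_i|>u\vee\hat\eps_h\}\le(1+2p\hat K_h)u^{-\alpha}$ for $0<u\le\eps$. Integrating against $2u\,du$ over $]0,\theta\eps]$ yields
\begin{equation}\label{between}
\sum_iz_i^2I_{\{\hat\eps_h<|z_i|\le\theta\eps\}}\le2(1+2p\hat K_h)\,\theta^{2-\alpha}\sqrt h.
\end{equation}
On $\{\hat\eps_h\le\theta\eps\}$, the left side equals $\hIV(\theta^2\eps^2)-\hIV(\hat r_h)$. It is also the squared $\ell^2$ distance between the two vectors of thresholded increments. Combine \eqref{RG}, \eqref{between} and Lemma \ref{det}, and let $h\to0$ and then $\theta\to0$. This shows that $\hat r_h$ is adequate.
\end{proof}

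\begin{lemma}\label{levy}
Let $X\in\cM_p(\nu)$ and let $e=e_h\in[\sqrt h,1]$ be deterministic. Then $\sum_iy_i^2\wedge e^2=O_P(G(e))$ and $\Gamma(e)=o_P(\sqrt h+G(e))$.
\end{lemma}

\begin{proof}
Outside an event of probability at most $h\bar\nu(e)$, the increment $y_i$ is the compensated sum of the jumps of size at most $e$, minus a term $hd$. The Cauchy--Schwarz inequality gives $d^2\le\eta^2(1)\bar\nu(e)$. Thus
\[
E[y_i^2\wedge e^2]\le he^2\bar\nu(e)+2h\eta^2(e)+2h^2d^2\le ChG(e).
\]

The processes $W$ and $L$ are independent, and their future increments are jointly independent of the past. So $W$ remains a Brownian motion when the path of $L$ is added to the initial $\sigma$-field. In this filtration, $\Gamma(e)$ is the terminal value of a continuous local martingale with quadratic variation at most
\[
\Bigl(\max_i\int_{I_i}\sigma^2\Bigr)\sum_iy_i^2\wedge e^2.
\]
The maximum is at most $\sqrt h\max_i(\int_{I_i}\sigma^4)^{1/2}=o(\sqrt h)$. Lenglart's inequality gives the second claim.
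\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $p<\infty$. As $u$ decreases, $N(u)$ is a Poisson process run with a deterministic clock bounded by $T\bar\nu(u)$. The strong law and \eqref{G} give $K^*<\infty$ a.s. Since $\alpha_p<1$, the compensator of the small jumps is finite and can be moved into the drift. Proposition \ref{path} then applies.

Let $p=\infty$. We first show that $\hat\Sigma_h\to\Sigma^*$ in probability. Lemmas \ref{cont} and \ref{levy}, with \eqref{G}, give $R(h^{1/4})=O_P(h^{1/4})$. By Lemma \ref{det}, the block sums defining $\hat\Sigma_h$ differ from the block sums of $m_i^2$ by $O_P(h^{1/8})$, uniformly over blocks. By localization and Doob's inequality, the latter sums differ from the block integrals of $\sigma^2$ by $O_P(\sqrt h)$, again uniformly. Both errors vanish after multiplication by $\ell$. The step function of block averages of $\sigma^2$ is bounded by $\Sigma^*$ and converges to $\sigma^2$ in $L^1$. Its maximum therefore tends to $\Sigma^*$.

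Countably many events $\Omega_q=\{0.9q<\Sigma^*\le q\}$ cover the space up to a null set, so we may work on one of them. Put $e_1^2=3qh\log n$ and $e_2^2=5qh\log n$. By \eqref{G}, $G(e_j)=o(\sqrt h)$ for $j=1,2$. Since $3\cdot0.9^2>2$, Lemmas \ref{cont}--\ref{levy} show that $e_1^2$ and $e_2^2$ are adequate on $\Omega_q$. In particular, $\sum_iz_i^2I_{\{e_1<|z_i|\le e_2\}}=o_P(\sqrt h)$ there. Moreover, $P(\Omega_q\cap\{\hat r_h\notin[e_1^2,e_2^2]\})\to0$. Hence $\hat r_h$ is adequate.
\end{proof}

The next two lemmas replace jumps by volatility on one sampling interval. The first is a time-changed Skorokhod embedding.

\begin{lemma}\label{embed}
Let $\xi$ be centered with moments of all orders, and let $B$ be a Brownian motion. After an independent randomization at time zero, there is an adapted process $\varphi$ such that $\int_0^h\varphi\,dB$ has the law of $\xi$ and
\[
E\int_0^h|\varphi_s|^qds\le C_qh^{1-q/2}E|\xi|^q\qquad\text{for all }q\ge2.
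\]
\end{lemma}

\begin{proof}
By scaling, take $h=1$. Every centered law is a mixture of centered laws with at most two atoms \cite[Lemma 14.4]{K}. It therefore suffices to treat $\xi\in\{-c,c'\}$ with $c,c'>0$. Put $D=c+c'$.

The process $\beta_u=\int_0^{u/(1+u)}(1-s)^{-1}dB_s$ is a Brownian motion. Let $\tau$ be its exit time from $]-c/D,c'/D[$ and set $\varphi_s=D(1-s)^{-1}I_{\{s/(1-s)<\tau\}}$. Then $\int_0^1\varphi\,dB=D\beta_\tau$ has the required law, and
\[
\int_0^1\varphi_s^qds=D^q\int_0^\tau(1+u)^{q-2}du=D^q\int_0^\tau(1+\tau-u)^{q-2}du.
\]
The exit time from an interval of length one has moments bounded uniformly in the starting point. By the Markov property at $u$, the expectation of the last expression is at most $C_qD^qE\tau=C_qD^{q-2}cc'$. Finally, $E|\xi|^q=cc'(c^{q-1}+c'^{\,q-1})/D\ge2^{1-q}D^{q-2}cc'$.
\end{proof}

The second lemma uses only a small change of volatility. Its construction is a first-order version of mimicking marginal laws by a local volatility, an idea going back to \cite{Gy}. We write $d_H^2=\int(\sqrt{f_0}-\sqrt{f_1})^2$ for the squared Hellinger distance between densities.

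\begin{lemma}\label{mimic}
Let $\xi$ be the value at time one of a compensated compound Poisson process with jumps bounded by $b$, and let $V=E\xi^2>0$. Suppose that $M\ge2\vee2b$ and $\delta:=VM^2e^{Mb}\le M^{-2}$. Let $Z_1,Z_2,Z_3$ be independent standard normal variables, independent of $\xi$. There is a function $Q:\mathbb R\to[0,\delta]$ with finitely many steps such that
\[
(EQ(Z_1)-V)^2+d_H^2\bigl(Z_1+Z_2+\xi,\ Z_1+Z_2+\sqrt{Q(Z_1)}\,Z_3\bigr)\le C(\delta^4+e^{-M^2/4}),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $(\xi_t)$ be the process and $\mu$ its L\'evy measure. Let $\zeta$ be the product of two independent variables, one with law $y^2\mu(dy)/V$ and one with density $2(1-u)$ on $[0,1]$. Then $|\zeta|\le b$. By Taylor's formula, the generator of $-\xi_t$ is $\mathcal Af(x)=\frac V2Ef''(x-\zeta)$. Also,
\begin{equation}\label{mgf}
Ee^{u\xi_t}\le\exp(Vu^2e^{|u|b}/2)\le2\qquad(|u|\le M,\ t\le1).
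\end{equation}

Define $Q_0(z)=VE\exp(\zeta z-\zeta^2/2)$. Then $EQ_0(Z_1)=V$, $EQ_0(Z_1)^4\le V^4e^{6b^2}\le1$, and $Q_0\le\delta$ on $[-M,M]$. Choose a step function $Q$ with values in $[0,\delta]$ that is within $\delta^2$ of $Q_0$ on $[-M,M]$ and zero elsewhere. By the Cauchy--Schwarz inequality,
\begin{equation}\label{QQ}
E(Q-Q_0)^2(Z_1)\le\delta^4+2e^{-M^2/4}.
\end{equation}
This proves the bound on $EQ(Z_1)$.

Let $g_s$ be the $\mathcal N(0,s)$ density. The densities to be compared are $f_0(x)=Eg_2(x-\xi)$ and $f_1(x)=Eg_{1+Q(Z_1)}(x-Z_1)$. Applying Dynkin's formula twice gives
\[
f_0=g_2+\mathcal Ag_2+R_0,\qquad
|R_0(x)|\le\frac{V^2}8\sup_{t\le1}E|g_2^{(4)}(x-\xi_t-\zeta-\zeta')|,
\]
where $\zeta'$ is a copy of $\zeta$ and all variables are independent. For $|x|\le M$ and every $z$,
\[
|g_2^{(4)}(x-z)|\le C(M+|z|)^4e^{xz/2-z^2/4}g_2(x)\le CM^4e^{xz/2}g_2(x).
\]
By \eqref{mgf}, it follows that $|R_0|\le C\delta^2g_2$ on $[-M,M]$.

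For $f_1$, expand in the variance, using $\partial_sg_s=g_s''/2$ and $|g_s^{(4)}|\le Cg_{3/2}$ for $1\le s\le5/4$. The Gaussian change of mean gives $\frac12E[Q_0(Z_1)g_1''(x-Z_1)]=\mathcal Ag_2(x)$. Therefore
\[
f_1=g_2+\mathcal Ag_2+R_1+R_2,\qquad |R_1|\le C\delta^2g_{5/2},\qquad
R_2(x)=\tfrac12E[(Q-Q_0)(Z_1)g_1''(x-Z_1)].
\]
We have $\int g_{5/2}^2/g_2<\infty$ and $\int(g_1'')^2/g_1=2$. The Cauchy--Schwarz inequality gives
\[
R_2(x)^2\le g_2(x)\,E\Bigl[(Q-Q_0)^2(Z_1)\,\frac{(g_1'')^2}{g_1}(x-Z_1)\Bigr].
\]
By Jensen's inequality, $f_0\ge e^{-V/4}g_2$. These bounds and \eqref{QQ} yield
\[
\int_{-M}^M\frac{(f_0-f_1)^2}{f_0}\le C(\delta^4+e^{-M^2/4}).
\]
At $\pm M/2$, the moment generating functions of both laws are at most $2e^{M^2/4}$. Each law thus gives mass at most $4e^{-M^2/4}$ to $\{|x|>M\}$. To conclude, bound $(\sqrt{f_0}-\sqrt{f_1})^2$ by $(f_0-f_1)^2/f_0$ on $[-M,M]$ and by $f_0+f_1$ elsewhere.
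\end{proof}

\paragraph{A family of processes.}
Suppose we are given integers $n_k\to\infty$, levels $x_k\to0$ and numbers $0<v_k\le\eta^2(x_k)/4$. Put $h_k=T/n_k$. Choose $x_k'\in\,]0,x_k[$ with $\eta^2(x_k')\le\eta^2(x_k)/2$. Let $\nu_k$ be the restriction of $\nu$ to $\{x_k'<|x|\le x_k\}$, multiplied by the constant that makes $\int x^2\nu_k(dx)=v_k$. This constant is at most $1/2$. After passing to a subsequence, the sets are disjoint and contained in $[-1,1]$.

Take the following independent processes: Brownian motions $W^0,B,B^1,B^2,\dots$; compensated compound Poisson processes $L^k$ with L\'evy measures $\nu_k$; and a pure-jump L\'evy process $L^0$ with L\'evy measure $\nu-\sum_k\nu_k$. We shall choose adapted processes $\varphi_k$ with $\sum_kE\int_0^T\varphi_k^2<\infty$. Put $Y^k=\int\varphi_k\,dB^k$ and, for $S\in\{0,1\}^{\mathbb N}$,
\[
X^S=W^0+B+L^0+\sum_{k\ge1}\bigl(S_kY^k+(1-S_k)L^k\bigr).
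\]
The series converges in $L^2$, uniformly in $S$. By L\'evy's characterization, $X^S$ has the form \eqref{model} with $a=0$ and $\sigma^2=2+\sum_kS_k\varphi_k^2$. Its L\'evy measure lies between $\nu/2$ and $\nu$. Denote its integrated variance by $\IV^S$. We shall arrange the following property.

\begin{itemize}
\item[(P)] There are numbers $\pi_k\to0$ with the following property. Whenever $S$ and $S'$ differ only in that $S_k=0$ and $S_k'=1$, the processes $X^S$ and $X^{S'}$ can be coupled so that, with probability at least $1-\pi_k$, they agree on the grid of step $h_k$ and $\IV^{S'}-\IV^S\ge Tv_k/2$.
\end{itemize}

We obtain a single bad process by averaging over $S$, a standard device for individual lower bounds; see, for example, \cite{AGK}.

\begin{lemma}\label{average}
Assume \textup{(P)}. For an estimator and numbers $\rho_k>0$, let $\mathcal E_k^S=(\tIV_{h_k}(X^S)-\IV^S)/\rho_k$.
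\begin{enumerate}
\item[(i)] If $\liminf v_k/\rho_k>0$, then for some $S$ the sequence $\mathcal E_k^S$ does not converge in law to a symmetric distribution.
\item[(ii)] If $v_k/\rho_k\to\infty$, then for some $S$ it is not tight.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. Put $f_k(S,c)=E\Phi(\mathcal E_k^S-c)$ and $c_k=Tv_k/(2\rho_k)$. The joint law of the sample and $\IV^S$ is weakly continuous in $S$, so $f_k(\cdot,c)$ is Borel. Let $\Pi$ be the law of fair coin tossing on $\{0,1\}^{\mathbb N}$. Flipping one coordinate preserves $\Pi$, so (P) gives
\begin{equation}\label{flip}
\int S_kf_k(S,0)\,d\Pi\le\int(1-S_k)f_k(S,c_k)\,d\Pi+\pi_k.
\end{equation}
The functions $2S_k-1$ are orthonormal. Hence $\int S_kf\,d\Pi\to\frac12\int f\,d\Pi$ for every bounded Borel function $f$.

For (i), choose $c>0$ with $c_k\ge c$ for large $k$. If every $S$ had a symmetric limit law, then $f_k(S,0)\to1/2$ and $f_k(S,c)\to f(S)<1/2$. Dominated convergence in \eqref{flip} would give $\frac14\le\frac12\int f\,d\Pi<\frac14$.

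For (ii), tightness for every $S$ would give $f_k(S,c_k)\to0$ and $f(S):=\inf_kf_k(S,0)>0$. Then \eqref{flip} would imply $\int f\,d\Pi\le0$, which is impossible.
\end{proof}

\begin{lemma}\label{finitep}
Let $p<\infty$ and suppose that
\begin{equation}\label{cond}
x_k^2/v_k\to0,\qquad v_k(x_k^2/h_k)^{p/2-1}\to0.
\end{equation}
Along a subsequence, the $\varphi_k$ can be chosen so that \textup{(P)} holds and every $X^S$ belongs to $\cM_p(\nu)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{embed} on each interval of the grid of step $h_k$, using $B^k$, the law of $L^k_{h_k}$ and independent randomizations. Then $Y^k$ and $L^k$ have the same law on this grid. Kunita's inequality \cite[Lemma 2.1.5]{JP} gives
\[
E|L^k_{h_k}|^q\le C_q\bigl(h_kv_kx_k^{q-2}+(h_kv_k)^{q/2}\bigr),\qquad q\ge2.
\]
Taking $q=p$, we obtain
\[
E\int_0^T|\varphi_k|^p\le C\bigl(v_k(x_k^2/h_k)^{p/2-1}+v_k^{p/2}\bigr)\to0.
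\]
Pass to a subsequence along which this is at most $2^{-k}$. By Minkowski's inequality, $\sum_k\varphi_k^2\in L^{p/2}(dP\otimes dt)$. Hence $X^S\in\cM_p(\nu)$.

The variable $\langle Y^k\rangle_T$ is a sum of $n_k$ independent terms and has mean $Tv_k$. Taking $q=4$, its variance is at most
\[
h_kE\int_0^T\varphi_k^4\le C(v_kx_k^2+h_kv_k^2)=o(v_k^2).
\]
Couple $Y^k$ and $L^k$ so that they agree on the grid. All other components are independent of them, and we use the same copies in $X^S$ and $X^{S'}$. The samples then coincide and $\IV^{S'}-\IV^S=\langle Y^k\rangle_T$. Chebyshev's inequality gives (P).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) for $p<\infty$]
Write $\alpha=\alpha_p$. Choose $x_k\to0$ with $\Lambda_k=\eta^2(x_k)/x_k^{2-\alpha}\to\infty$. Since $x_k\Lambda_k^{1/4}\to0$, we can choose $n_k\to\infty$ such that $\theta_k:=x_k/\eps_{h_k}$ satisfies $\theta_k\Lambda_k^{1/4}\to1$. Set $v_k=\sqrt{h_k}/\theta_k$. By \eqref{id},
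\[
\frac{\eta^2(x_k)}{v_k}=\Lambda_k\theta_k^{3-\alpha}\to\infty,\qquad
\frac{x_k^2}{v_k}=\theta_k^3\eps_{h_k}^\alpha\to0,\qquad
v_k\Bigl(\frac{x_k^2}{h_k}\Bigr)^{p/2-1}=\theta_k^{p-3}\to0.
\]
Apply Lemma \ref{finitep}, and then Lemma \ref{average}(ii) with $\rho_k=\sqrt{h_k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) for $p=\infty$]
We may assume $1/4<H<1/2$. Put $\theta=(1/2-H)/4$.

\emph{Step 1: choice of scales.}
Choose $x_k\to0$ with $\eta^2(x_k)/\psi_\infty(x_k)\to\lambda_\infty(\nu)>0$. Let $n_k$ be the largest power of two for which $x_k^2\le\theta^2(h_k/2)\log n_k$. Then $\psi_\infty(x_k)\asymp\sqrt{h_k}$. Set
\[
v_k=\min\{\eta^2(x_k)/4,\ \sqrt{h_k}\log n_k\}.
\]
We have $\liminf v_k/\sqrt{h_k}>0$, and this ratio tends to infinity if $\lambda_\infty(\nu)=\infty$.

For large $k$, Lemma \ref{mimic} applies to $\xi=L^k_{h_k}/\sqrt{h_k/2}$, with $V=2v_k$, $b=\theta\sqrt{\log n_k}$ and $M=3\sqrt{\log n_k}$. Indeed,
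\[
\delta_k=O(n_k^{3\theta-1/2}\log^2n_k)=o(n_k^{-H}).
\]
Call the resulting function $Q_k$. Since $H>1/4$, the bound in that lemma is $o(1/n_k)$.

\emph{Step 2: the volatility.}
Fix a Lipschitz function $w\ge0$ that vanishes outside $]1/2,1[$ and has integral $1/2$. On the grid $t_i=ih_k$, define
\[
Z_i^k=\frac{B_{t_{i-1}+h_k/2}-B_{t_{i-1}}}{\sqrt{h_k/2}},\qquad
\varphi_k(t)=\Bigl[Q_k(Z_i^k)\,w\Bigl(\frac{t-t_{i-1}}{h_k}\Bigr)\Bigr]^{1/2},\quad t\in I_i.
\]
The process $\varphi_k^2$ is adapted, bounded by $C\delta_k$, and Lipschitz with constant $C\delta_k/h_k$. Its $H$-H\"older norm is thus at most $C\delta_kn_k^H$.

After division by $\sqrt{h_k/2}$, the increments of $B+L^k$ and of $B+Y^k$ are i.i.d.\ with the two laws in Lemma \ref{mimic}. Squared Hellinger distance is subadditive over products. Hence the total variation distance between the laws of these two processes on the grid tends to zero.

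Moreover, $\langle Y^k\rangle_T=(h_k/2)\sum_iQ_k(Z_i^k)$ has mean $Tv_k+o(\sqrt{h_k})$ and variance $O(h_k\delta_k^2)$. Therefore
\begin{equation}\label{qv}
\langle Y^k\rangle_T/(Tv_k)\xrightarrow{P}1.
\end{equation}

\emph{Step 3: a subsequence.}
Select terms one at a time, with $n_k$ increasing. Once the first $k-1$ terms are fixed, consider the finite family $\{Q_j(Z_i^j):j<k,\ i\le n_j\}$. It depends only on the values of $B$ on the grid of step $h_{k-1}/2$, which is contained in all later grids. Almost surely, no $Z_i^j$ is a discontinuity point of $Q_j$. So there is a constant $s_k>0$ such that, with probability at least $1-1/k$, no change of size at most $s_k$ in these values of $B$ alters the family. Taking each term far enough along the original sequence, we ensure that
\begin{equation}\label{sparse}
\delta_k\le s_k^2/k,\qquad \sum_{j>k}\delta_j\le n_k^{-2},\qquad \sum_k\delta_kn_k^H<\infty.
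\end{equation}
By the last condition, $\sigma=(2+\sum_kS_k\varphi_k^2)^{1/2}$ is bounded and $H$-H\"older for every $S$.

\emph{Step 4: proof of \textup{(P)}.}
By Step 2, we can couple $(B,L^k)$ with a copy $(\tilde B,\tilde B^k)$ of $(B,B^k)$ so that $B+L^k=\tilde B+\tilde Y^k$ on the grid of step $h_k$, with probability $1-o(1)$. Build $X^S$ from the first pair and $X^{S'}$ from the second, marking the components of the latter by a tilde. For $j\ne k$, use the same independent copies of $L^j$ and $B^j$ in both. The two copies of $W^0$ are chosen last.

On the coupling event, $|B-\tilde B|\le|L^k|+|\tilde Y^k|$ on the grid. By Doob's inequality and $v_k\le\delta_k$, the maximum of the right side exceeds $s_k$ with probability at most $C\delta_k/s_k^2\le C/k$. Step 3 then shows that $\tilde\varphi_j=\varphi_j$ and $\tilde Y^j=Y^j$ for all $j<k$, with probability $1-o(1)$.

On these events, and apart from $W^0$, the increments of the two processes differ by the vector $d$ of increments of $\sum_{j>k}S_j(\tilde Y^j-Y^j)$. By \eqref{sparse}, $E\|d\|_2^2\le Cn_k^{-2}$. The total variation distance between $\mathcal N(0,h_k\mathrm{Id})$ and $\mathcal N(d,h_k\mathrm{Id})$ is at most $\|d\|_2/\sqrt{h_k}$. Conditionally on all other variables, we can therefore couple two Brownian copies of $W^0$ so that their increments cancel $d$. This fails with overall probability at most $Cn_k^{-1/2}$. Each copy has Wiener measure as its conditional law, so it is independent of the other components, as required.

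The two samples now agree with probability $1-o(1)$. On the same events, $\IV^{S'}-\IV^S=\langle\tilde Y^k\rangle_T+O(n_k^{-2})$. All bounds are uniform in $S$, so \eqref{qv} gives (P). Lemma \ref{average} with $\rho_k=\sqrt{h_k}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Let $e_h=\sqrt{r_h}$. Then $e_h/\sqrt h\to\infty$ and $e_h^{2-\alpha}=e_h^{2-p}h^{p/2-1}=h^\gamma$. Since $G(e_h)=O(h^\gamma)$, Lemmas \ref{cont}--\ref{levy} give the upper bound.

For the lower bound, take $n_k=k$. With $h=h_k$, put $x_k=e_h$ and $v_k=(h^\gamma(\rho_h+e_h^2))^{1/2}$. Then $v_k=o(h^\gamma)$ and $\rho_h+x_k^2=o(v_k)$. By A1, $v_k\le\eta^2(x_k)/4$ for large $k$. Also, $v_k(x_k^2/h)^{p/2-1}=v_k/h^\gamma\to0$. Thus \eqref{cond} holds, and the result follows from Lemmas \ref{finitep} and \ref{average}(ii).
\end{proof}

\end{document}
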